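\documentclass{amsart}

\usepackage{amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem (Kagan--Konikov, Pinelis)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Prob}{\operatorname{\mathsf{P}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\ii}{\operatorname{I}}

\begin{document}

\title[Limits to characterizing best unbiased estimators]
{Limits to the characterization of best unbiased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite sample space, uniformly minimum variance unbiased estimators (UMVUEs) are characterized by a linear independence condition on the likelihood functions. It is shown that checking this condition is PSPACE-complete for $n$ independent trials whose outcome probabilities are proportional to given polynomials, the polynomials and $n$ being the input. It is PSPACE-hard even to tell apart the two extreme cases: every symmetric statistic is a UMVUE, or only the constants are. The proof encodes a computation by a single algebraic relation among the outcome probabilities. Two complements are given. For repeated independent trials with finitely many outcomes, all of positive probability, the UMVUEs are the functions of a sum in a commutative semigroup, and every finitely generated commutative semigroup occurs. For a class of exchangeable coin-tossing models, it is undecidable whether the sample proportion is a UMVUE at every sample size.
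\end{abstract}

\maketitle

Let $X$ be a finite set of samples, carrying a family $(\Prob_\theta)_{\theta\in\Theta}$ of probability distributions. The likelihood function of a sample $x$ is given by $\ell_x(\theta):=\Prob_\theta(\{x\})$. In every model considered below these functions are strictly positive. Write $\EE_0$ for the space of unbiased estimators of zero, that is, of the statistics $H\colon X\to\R$ with $\sum_xH(x)\ell_x=0$. A real-valued statistic $T$ is a uniformly minimum variance unbiased estimator (UMVUE) of its expectation if $\Var_\theta T\le\Var_\theta(T+H)$ for all $H\in\EE_0$ and $\theta\in\Theta$.

In this setting, a statistic $S$ with values in any set is sufficient iff samples with the same value of $S$ have proportional likelihood functions. It is complete iff the functions $\theta\mapsto\Prob_\theta(S=s)$, $s\in S(X)$, are linearly independent. By the Lehmann--Scheff\'e theorem \cite{LS}, if $S$ has both properties, then all real functions of $S$ are UMVUEs, and whatever has an unbiased estimator has a UMVUE. The following criterion applies whether or not such an $S$ exists.

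\begin{theorem*}
A statistic $T$ is a UMVUE iff the sum of the linear spaces $\operatorname{span}\{\ell_x\colon T(x)=t\}$, $t\in T(X)$, is direct.
\end{theorem*}

This is Theorem~1 of Pinelis \cite{pinelis}. An equivalent description, by a partition of $X$, is due to Kagan and Konikov \cite{KK}; see also \cite[Section~2.3]{KM}. The condition can be restated as the implication
\begin{equation}\label{eq:split}
H\in\EE_0\implies H\ii\{T=t\}\in\EE_0\quad\text{for all }t.
\end{equation}

Call a set of samples a \emph{circuit} if it is minimal among the sets whose likelihood functions form a linearly dependent family. Applied to an $H$ supported on a circuit, \eqref{eq:split} forces $T$ to be constant on that circuit. In the other direction, fix $B\subseteq X$ such that $(\ell_x)_{x\in B}$ is a basis of the span of all the likelihood functions. For each $x\notin B$ the set $B\cup\{x\}$ contains exactly one circuit, called fundamental, and $\EE_0$ is spanned by its elements supported on fundamental circuits. So \eqref{eq:split} holds as soon as $T$ is constant on each of these. Thus the UMVUEs are the statistics constant on the \emph{atoms}, by which we mean the classes of the equivalence relation generated by membership in a common circuit (or in a common fundamental circuit). These are the atoms of Bahadur's sigma-algebra \cite{bahadur}.

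One advantage claimed for the criterion in \cite{pinelis} is the ease of checking it, and Gaussian elimination does find the atoms quickly if the likelihood functions of all the samples are listed. However, models are usually specified as in Examples~7 and~8 of \cite{pinelis}, by describing one trial and giving the number of trials. The list is then exponentially long, and one may ask whether the criterion can be replaced by a simpler one that exploits this structure.

Consider, therefore, $n$ independent trials, each with outcomes $1,\dots,k$ of probabilities $p_1(\theta),\dots,p_k(\theta)$. Here $X=\{1,\dots,k\}^n$ and $\ell_x=p_{x_1}\cdots p_{x_n}$. The \emph{count vector} $N=(N_1,\dots,N_k)$, where $N_i$ is the number of occurrences of $i$, is sufficient. Its functions are the symmetric statistics.

Call the model \emph{polynomial} if $\Theta=(0,\infty)^d$ and
\[
p_i=\frac{q_i}{q_1+\dots+q_k},
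\]
where the \emph{weights} $q_i$ are nonzero polynomials in $\theta_1,\dots,\theta_d$ with nonnegative integer coefficients. For instance, the weights $\theta$ and $1$ give Bernoulli trials. The likelihood functions satisfy the same linear relations as the polynomials $q_x:=q_{x_1}\cdots q_{x_n}$. In particular, $N$ is complete iff no nonzero form $F$ of degree $n$ \emph{annihilates} the weights, in the sense that $F(q_1,\dots,q_k)=0$.

As input to an algorithm, a polynomial is the list of its terms, with coefficients and exponents in binary. The sample size is written in unary, so that ``polynomial time'' allows time polynomial in $n$. Recall that PSPACE is the class of languages decidable with polynomial memory; it contains NP and coNP.

\begin{theorem}\label{th:main}
Let $\LL$ be any language in PSPACE. There is a polynomial-time algorithm that turns each word $\omega$ into a polynomial model and a sample size $n\ge2$ with the following properties. The count vector is complete at all sample sizes less than $n$, and at size $n$
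\begin{enumerate}
\item[(A)] if $\omega\in\LL$, then the count vector is still complete, so that every symmetric statistic is a UMVUE;
\item[(B)] if $\omega\notin\LL$, then the constants are the only UMVUEs.
\end{enumerate}
One may require in addition either that all exponents in the weights be at most $2$, or that $d=1$.
\end{theorem}

The proof is deferred until the consequences and complements of this theorem have been presented.

The author knows of no earlier complexity lower bound for recognizing UMVUEs or complete statistics in such models. The closest results belong to computer algebra. Whether given integer polynomials have a nonzero annihilator, with no bound on its degree, can be tested in randomized polynomial time. Kayal \cite{kayal} showed that it is NP-hard to decide whether the constant term of the annihilating polynomial vanishes, and polynomial-space algorithms for problems about annihilators are given in \cite{GSS,CT}. Membership in a homogeneous ideal is PSPACE-complete by Mayr \cite{mayr}, and so is membership in a homogeneous subalgebra by Kayser \cite{kayser}.

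From \cite{mayr,kayser} we borrow the idea of writing a computation step as a difference of two configurations, so that a run becomes a telescoping sum. A membership problem, however, concerns relations of one special form and is indifferent to all others. Theorem~\ref{th:main} needs more: in case (A) there must be no relation of degree $n$ at all, and in case (B) the relations must tie all the samples together.

Because of this gap, every question whose answer differs between cases (A) and (B) is hard. For the usual questions, the linear independence criterion gives a matching upper bound.

\begin{corollary}\label{cor:five}
Given a polynomial model and a sample size $n$, each of the following questions is PSPACE-complete.
\begin{enumerate}
\item[(i)] Is the count vector complete?
\item[(ii)] Is there a complete sufficient statistic?
\item[(iii)] Is the relative frequency $N_1/n$ a UMVUE?
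\item[(iv)] Does the probability $p_1$ have a UMVUE?
\item[(v)] Is there a nonconstant UMVUE?
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:five}]
In the models of Theorem~\ref{th:main} one has $k\ge2$, and $p_1$ is nonconstant because $N$ is complete at size $1$. For such a model, a positive answer to any of the five questions implies a positive answer to the next. So all the answers are positive in case (A) and negative in case (B). This proves hardness.

For the upper bound, consider the matrix whose column indexed by $x\in X$ lists the coefficients of $q_x$. It has exponentially many rows and columns. Each entry can be computed in polynomial space, by running through the choices of one term from each of the $n$ factors. The rank of an integer matrix is computable in space polylogarithmic in the size of the matrix \cite{mulmuley,borodin}. Recomputing entries on demand, one can thus find in polynomial space the rank of any set of columns that is itself recognizable in polynomial space.

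Let $B$ consist of the samples whose columns are not in the span of the lexicographically earlier ones. A sample $x'\in B$ lies in the fundamental circuit of $x\notin B$ iff the columns indexed by $(B\setminus\{x'\})\cup\{x\}$ are independent. These are rank conditions. By Savitch's theorem \cite{savitch}, whether two samples lie in the same atom can therefore be decided in polynomial space.

Now (i) asks whether $N$ is constant on each atom, (iii) whether $N_1$ is, and (v) whether there are at least two atoms. Question (ii) asks whether the polynomials $q_x$ within each atom are proportional. Indeed, in that case the atom containing the sample is a complete sufficient statistic, by the criterion; conversely, a complete sufficient statistic is constant on atoms.

Finally, by \eqref{eq:split}, a statistic $T$ is unbiased for $p_1$ iff $(T-N_1/n)\ii_K\in\EE_0$ for every atom $K$. So (iv) asks whether $\sum_{x\in K}N_1(x)q_x$ is a constant multiple of $\sum_{x\in K}q_x$ for every $K$. All these conditions can be checked in polynomial space, by running through pairs of samples and pairs of coefficients.
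\end{proof}

In terms of complexity classes, then, the linear independence criterion is optimal for polynomial models. Unless $\mathrm{P}=\mathrm{PSPACE}$, no other characterization can be checked in polynomial time. Unless $\mathrm{NP}=\mathrm{PSPACE}$, none can even supply short, efficiently verifiable certificates for all the positive answers, or for all the negative ones. These statements concern exact optimality; they say nothing about how much variance a non-optimal estimator loses.

Theorem~\ref{th:main} also has a purely algebraic consequence.

\begin{corollary}\label{cor:ann}
Given polynomials with integer coefficients and a number $n$ in unary, it is PSPACE-complete to decide whether they have a nonzero annihilating polynomial of degree at most $n$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:ann}]
Let $t$ be a new variable. A polynomial annihilates $tq_1,\dots,tq_k$ iff each of its homogeneous parts annihilates $q_1,\dots,q_k$. Hardness thus follows from Theorem~\ref{th:main}, since PSPACE is closed under complementation. The upper bound is a rank computation, as in the preceding proof.
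\end{proof}

Even without an efficient test, one might hope for a simple description of the answer. For Bernoulli trials, the UMVUEs are the functions of a sum of independent terms \cite[Example~7]{pinelis}. The next result determines how much of this survives in general.

\begin{proposition}\label{prop:semi}
\emph{(a)} For any strictly positive outcome probabilities $p_1,\dots,p_k$ on any set $\Theta$, there is a map $\varphi$ of $\{1,\dots,k\}$ into a commutative semigroup such that, for every $n$,
\begin{equation}\label{eq:semi}
\text{$T$ is a UMVUE iff $T(x)$ is a function of $\varphi(x_1)+\dots+\varphi(x_n)$.}
\end{equation}

\emph{(b)} For any nonempty finite subset $A$ of any commutative semigroup, there are a polynomial model with quadratic weights and a map $\varphi$ of its set of outcomes onto $A$ such that \eqref{eq:semi} holds for every $n$.
\end{proposition}

Sums in commutative semigroups were used as sufficient statistics by Lauritzen \cite{lauritzen}; the sum in \eqref{eq:semi} need not be sufficient. For repeated observations from an exponential family with polynomial constraints on the natural parameters, the UMVUEs that are polynomials in the sufficient statistics were described by Kagan and Palamodov \cite{KP}.

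\begin{proof}[Proof of Proposition~\ref{prop:semi}]
(a) Call two samples equivalent if they have the same size and lie in the same atom. A sample is equivalent to its permutations, since they have the same nonzero likelihood function. Multiplication by the positive function $p_i$ preserves both linear dependence and linear independence. So appending $i$ to all the samples of a circuit gives a circuit. Hence our equivalence is a congruence on the semigroup of all samples under concatenation, and the quotient is commutative. Let $\varphi(i)$ be the class of the sample $(i)$.

(b) Call two commutative words in the alphabet $A$ congruent if they have the same length and the same sum. By R\'edei's theorem \cite{redei}, every congruence on a finitely generated commutative monoid is finitely generated. Take generating relations
\[
a_{j,1}\cdots a_{j,r_j}\sim b_{j,1}\cdots b_{j,r_j}.
\]
Relations of length less than $2$ are trivial, so we may assume that all $r_j\ge2$. Adding the relations $aa\sim aa$, we may also assume that every letter occurs.

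Introduce parameters $s_{j,i}$ and $t_{j,i}$, with $i$ read modulo $r_j$. The model has two kinds of outcomes. The \emph{fine} outcomes are $(j,i,0)$, with weight $s_{j,i}t_{j,i}$ and label $a_{j,i}$, and $(j,i,1)$, with weight $s_{j,i}t_{j,i+1}$ and label $b_{j,i}$. For each $a\in A$ there is also a \emph{coarse} outcome with label $a$, whose weight is the total weight of the fine outcomes labeled $a$. Let $\varphi$ be the label.

The fine weights are distinct monomials, so the outcomes with a given label form a circuit at size $1$. Also, for each $j$ the samples $((j,i,0))_i$ and $((j,i,1))_i$ have the same likelihood function. By the congruence property proved in (a), any two samples of the same size with the same sum of labels lie in the same atom.

For the converse, note that each $q_x$ is a sum of monomials $q_{x'}$, where $x'$ consists of fine outcomes and has the same labels as $x$. By the criterion, it suffices to show that two fine samples with the same monomial have the same sum of labels. Let $\delta_{j,i,e}$ be the difference of their counts of $(j,i,e)$. Comparing the exponents of $s_{j,i}$ and of $t_{j,i+1}$ gives
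\[
\delta_{j,i,0}=-\delta_{j,i,1}=\delta_{j,i+1,0}.
\]
So, up to order, one sample is obtained from the other by exchanging blocks $((j,i,0))_i$ and $((j,i,1))_i$. Such exchanges preserve the sum of labels.
\end{proof}

In particular, the dimensions of the spaces of UMVUEs at sizes $n=1,2,\dots$ in such models form exactly the sequences $|A|,|A+A|,|A+A+A|,\dots$, with $A$ as in (b). By a theorem of Khovanskii \cite{khovanskii}, each such sequence agrees with a polynomial in $n$ for all large $n$.

\begin{example}\label{ex:parity} (Maxima and parities)
By part (b), the UMVUEs can be the functions of the largest of the observed labels, although all the distributions have the same support. They can also be the functions of the sum of the labels modulo a given integer.

A small instance of periodicity is obtained by taking $p_1,p_2,p_3$ proportional to $1-\theta^2$, $2\theta$, $1+\theta^2$, with $\theta\in(0,1)$. Since $p_1^2+p_2^2=p_3^2$, the samples $(1,1),(2,2),(3,3)$ form a circuit. So $2\varphi(1)=2\varphi(2)=2\varphi(3)$, and a UMVUE can depend only on the parities of the counts. Conversely, a form annihilates $(p_1,p_2,p_3)$ iff it is divisible by the irreducible form $y_1^2+y_2^2-y_3^2$. This divisibility is inherited by the sum of the terms whose exponents have prescribed parities. By \eqref{eq:split}, at every sample size the UMVUEs are exactly the functions of $(N_1\bmod2,\ N_2\bmod2)$.
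\end{example}

\begin{remark}
Theorem~\ref{th:main} needs either many parameters or large exponents. If $d$ is fixed and all exponents are at most $D$, then the number of atoms can be found in time polynomial in $D$ and the input length. This number is $\binom{n+k-1}{n}$ in case (A) and $1$ in case (B).

Indeed, at size $l$ the polynomials $q_x$ span a space of dimension at most $(lD+1)^d$. Keep, for each atom $K$, samples giving a basis of its span. Each block $K\times\{i\}$ lies within one atom at size $l+1$, and appending $i$ to the kept samples gives a basis of the span of the block. A statistic constant on the blocks satisfies the criterion iff its restriction to these samples does, and there are at most $k(lD+1)^d$ of them. So Gaussian elimination shows how to merge the blocks into the new atoms.
\end{remark}

For a polynomial model one can also decide whether $N_1/n$ is a UMVUE for \emph{all} $n$. By \eqref{eq:split}, this happens iff the ideal generated by the annihilating forms is graded by the degree in the first variable. That can be checked on a finite generating set, computed by elimination. Decidability is lost when the success probabilities are drawn at random before the trials, as they are in the Beta--Bernoulli model of \cite[Example~8]{pinelis}.

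Let $g$ be a polynomial in $r$ variables with zero integral over $[0,1]^r$ and with rational coefficients whose absolute values sum to at most $1/2$. Redefine $g$ to be $0$ outside $[0,1]^r$. For $\theta\in(0,1)^r$,
\[
\pi_\theta(p):=1+g(p_1/\theta_1,\dots,p_r/\theta_r)
\]
is a probability density on $[0,1]^r$, with values in $[1/2,3/2]$. Draw an unobserved vector $p$ from this density. Then toss each of $r$ coins $n$ times, independently given $p$, where coin $i$ shows heads with probability $p_i$. Let $S_i$ be the number of heads shown by coin $i$.

\begin{proposition}\label{prop:undec}
For some fixed $r$, no algorithm can decide, given $g$, whether $S_1/n$ is a UMVUE for all $n$. The same holds for the question whether the sufficient statistic $(S_1,\dots,S_r)$ is complete for all $n$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:undec}]
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, for some fixed $r$ it is undecidable whether an integer polynomial $R$ in $r-1$ variables has a zero in nonnegative integers. Given $R$, put
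\[
D(\alpha):=(\alpha_1+\dots+\alpha_r)\big((\alpha_1-2)^2+R(\alpha_2,\dots,\alpha_r)^2\big),
\]
and let $s$ be the degree of $D$. Partial fractions in each variable yield computable rational numbers $g_\beta$ with
\[
\frac{D(\alpha)}{\prod_{i=1}^r\prod_{l=0}^s(\alpha_i+l+1)}
=\sum_{\beta\in\{0,\dots,s\}^r}g_\beta\prod_{i=1}^r\frac1{\alpha_i+\beta_i+1}.
\]
Let $g(u):=\varepsilon\sum_\beta g_\beta u^\beta$, where $\varepsilon:=1/(2\sum_\beta|g_\beta|)$. For a nonnegative integer vector $\alpha$, the moment $G(\alpha):=\int_{[0,1]^r}u^\alpha g(u)\,du$ vanishes iff $D(\alpha)=0$. In particular, $G(0)=0$, as required.

For a statistic $H$, the function $h(p):=\E(H\,|\,p)=\sum_\alpha h_\alpha p^\alpha$ is a polynomial of degree at most $n$ in each variable. Every such polynomial comes from exactly one function of $(S_1,\dots,S_r)$. Moreover,
\[
\E_\theta H=\int_{[0,1]^r}h(p)\,dp+\theta_1\cdots\theta_r\sum_\alpha h_\alpha G(\alpha)\theta^\alpha.
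\]
Hence
\begin{equation}\label{eq:zero}
H\in\EE_0\quad\text{iff}\quad\int_{[0,1]^r}h=0\ \text{ and }\ h_\alpha D(\alpha)=0\text{ for all }\alpha.
\end{equation}

If $R$ has no zero, then $D(\alpha)\ne0$ for $\alpha\ne0$, and \eqref{eq:zero} forces $h=0$. So, for every $n$, the statistic $(S_1,\dots,S_r)$ is complete and $S_1/n$ is a UMVUE.

Suppose instead that $R(\alpha_2,\dots,\alpha_r)=0$. Put $\alpha_1:=2$ and take $n\ge\max_i\alpha_i$. Let $H$ be the function of $(S_1,\dots,S_r)$ with $h(p)=p^\alpha-\gamma$, where $\gamma:=\int_{[0,1]^r}p^\alpha\,dp>0$. Then $0\ne H\in\EE_0$, so completeness fails. Differentiation of the binomial probabilities gives
\[
\E(S_1H\,|\,p)=p_1(1-p_1)\frac{\partial h}{\partial p_1}+np_1h .
\]
The coefficient of the monomial $p_1$ here is $-n\gamma\ne0$, and $D(1,0,\dots,0)\ne0$. By \eqref{eq:zero}, $S_1H\notin\EE_0$. So \eqref{eq:split} fails for $T=S_1/n$.
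\end{proof}

\begin{remark}
On a finite sample space, a statistic $T$ is a UMVUE iff it uniformly minimizes $\E_\theta c(T)$ among the statistics with the same expectation function, where $c\colon\R\to\R$ is any given differentiable strictly convex function \cite[Proposition~9]{pinelis}. All the statements about UMVUEs above therefore hold for these loss functions too.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first turn $\omega$ into a program with at most one cycle. Next we build a set of points whose equations of degree $n$ correspond exactly to the cycles. The main point is that each step of the program is represented by an $n\times n$ determinant, while independent changes of basis destroy all other equations of that degree. Finally, a linear substitution makes the weights positive and spreads the one possible equation over all monomials.

\smallskip
\emph{Step 1: a program with at most one cycle.}
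A \emph{program} has $m\ge1$ one-bit registers and a finite set $Q$ of instructions. Each instruction $u$ reads one register, numbered $i(u)$. For each bit $a$ that it may read, the \emph{rule} $j=(u,a)$ prescribes one of three actions: halt; flip register $i(u)$ and stay at $u$; or jump to a specified instruction $u'\ne u$, leaving the registers unchanged.

A \emph{configuration} is a tuple $c=(u,a_1,\dots,a_m)\in Q\times\{0,1\}^m$. The rule that applies to it is $j(c):=(u,a_{i(u)})$. Unless this rule halts, $c$ has a successor $c^+$. A \emph{cycle} is a periodic orbit of the map $c\mapsto c^+$.

We claim that one can compute from $\omega$, in polynomial time, a program and a configuration $c_0$ such that
\begin{equation}\label{eq:cycle}
\begin{aligned}
&\text{if $\omega\in\LL$, then there is no cycle;}\\
&\text{if $\omega\notin\LL$, then there is exactly one cycle, and it contains $c_0$.}
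\end{aligned}
\end{equation}

This is done by the standard device of a clock with a restart. Take a deterministic Turing machine deciding $\LL$ in polynomial space. On input $\omega$, its total states (tape, head position and internal state) can be encoded by strings $\xi$ of polynomial length $s$. It starts from a string $\xi_0$ and stops in fewer than $2^s$ steps. The test for acceptance and the next-state map are computed by Boolean circuits constructible in polynomial time; let the latter map fix the stopped states.

An instruction of our programs can branch on a register. It can also assign a value to a register, by flipping when the value is wrong and jumping when it is right. So a circuit can be evaluated using only forward jumps, with scratch registers that are written before they are read. Let the registers hold a string $\xi$, a counter $t\in\{0,\dots,2^s-1\}$, and the scratch bits. The program repeats the following pass, in which only the last jump goes backward.
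\begin{enumerate}
\item[1.] Halt if $\xi$ is accepting.
\item[2.] If $t<2^s-1$, replace $(\xi,t)$ by $(\operatorname{next}(\xi),t+1)$. Otherwise replace it by $(\xi_0,0)$.
\item[3.] Set the scratch bits to $0$ and jump to the first instruction.
\end{enumerate}
Let $c_0$ consist of the first instruction, $(\xi_0,0)$, and zero scratch bits. Wherever it starts, a run that never halts comes to the first instruction and then makes full passes, so it eventually resets the counter and reaches $c_0$. Hence every cycle contains $c_0$. The run from $c_0$ halts if $\omega\in\LL$ and returns to $c_0$ otherwise. This proves \eqref{eq:cycle}.

\smallskip
\emph{Step 2: from cycles to equations.}
Put $n:=m+1$ and call the numbers $0,1,\dots,m$ \emph{places}. Let $I$ be the disjoint union of $Q$ and $\{1,\dots,m\}\times\{0,1\}$, and let $e_u$ and $e_{i,a}$ be the standard basis vectors of $\R^I$. To each rule $j=(u,a)$ attach a matrix $C_j$ with the following $2m$ columns in $\R^I$:
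\begin{itemize}
\item at place $0$, one column, equal to $e_u-e_{u'}$ if the rule jumps to $u'$, and to $e_u$ otherwise;
\item at place $i=i(u)$, one column, equal to $e_{i,a}-e_{i,1-a}$ if the rule flips, and to $e_{i,a}$ otherwise;
\item at every other place $i$, the two columns $e_{i,0}$ and $e_{i,1}$.
\end{itemize}
The columns of $C_j$ are linearly independent. A \emph{transversal} is a choice of one column at each place. The transversals of $C_j$ correspond bijectively to the configurations $c=(u,a_1,\dots,a_m)$ with $j(c)=j$: at a place $i$ with two columns, choose $e_{i,a_i}$.

For each rule $j$, let $Y_j$ be an $n\times2m$ matrix of indeterminates, with columns indexed like those of $C_j$. Let $\nu$ be the total number of these indeterminates. For a configuration $c$, let $\Delta_c$ be the $n\times n$ minor of $Y_{j(c)}$ on the transversal of $c$, the columns being ordered by place. Different minors $\Delta_c$ have no monomial in common.

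Let $Z\subseteq\R^\nu$ be the set of all points of the form
\begin{equation}\label{eq:Z}
Y_j=G_j\,z\,C_j\,W_j,\quad\text{where}\quad\det G_j\prod_{i=0}^mw_{j,i}=1,\quad\text{for all rules }j.
\end{equation}
Here $z$ is a real $n\times I$ matrix, the same for all $j$; each $G_j$ is a real $n\times n$ matrix; and $W_j$ is the diagonal matrix that multiplies the columns at place $i$ by a real number $w_{j,i}$.

\smallskip
\noindent\emph{Claim. The sums $\sum_{c\in\Gamma}\Delta_c$, where $\Gamma$ runs over the cycles, form a basis of the space of forms of degree $n$ vanishing on $Z$.}
\smallskip

For a monomial of degree $n$, let $\rho_{j,r}$ be its degree in row $r$ of $Y_j$, and let $\kappa_{j,i}$ be its degree in the columns of $Y_j$ at place $i$. Call the monomial \emph{special} if, for some $j$, all these $2n$ degrees equal $1$. It then involves only that matrix $Y_j$.

Multiply row $r$ of $Y_j$ by $s_{j,r}>0$ and the columns at place $i$ by $v_{j,i}>0$, where $\prod_rs_{j,r}\prod_iv_{j,i}=1$ for each $j$. These scalings form a group that preserves $Z$. It acts on a monomial by the character $\prod s_{j,r}^{\rho_{j,r}}\prod v_{j,i}^{\kappa_{j,i}}$, which is trivial for special monomials. Two monomials of degree $n$, with degrees $(\rho,\kappa)$ and $(\rho',\kappa')$, have the same character iff there are integers $\delta_j$ such that
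\[
\rho_{j,r}-\rho'_{j,r}=\kappa_{j,i}-\kappa'_{j,i}=\delta_j\quad\text{for all }j,r,i.
\]
Equality of the total degrees gives $\sum_j\delta_j=0$. If some $\delta_j>0$, then the first monomial meets all $n$ rows and all $n$ places of $Y_j$, and so it is special. If some $\delta_j<0$, then the second one is special. Thus two monomials with the same character either are both special or have the same degrees $(\rho,\kappa)$.

Let $F$ be a form of degree $n$ vanishing on $Z$. Distinct characters are linearly independent, so the part of $F$ belonging to each character vanishes on $Z$ as well.

Consider such a part $F'$ that consists of nonspecial monomials. It is homogeneous in each row of each $Y_j$, and hence involves at most $n$ rows altogether. It vanishes at $(G_jzC_j)_j$ whenever all $\det G_j=1$. By homogeneity in the rows, it does so for all invertible $G_j$, and by continuity for all $G_j$. Now prescribe arbitrary values for the rows that $F'$ involves. Since $C_j$ has independent columns, a prescribed row of $Y_j$ equals $\zeta C_j$ for some row vector $\zeta\in\R^I$. There are at most $n$ such vectors $\zeta$, so they can all be made rows of one matrix $z$. Suitable $0$--$1$ matrices $G_j$ then put them in the required positions. Hence $F'$ vanishes at the prescribed values, and so $F'=0$.

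It follows that $F=\sum_jF_j(Y_j)$, where each $F_j$ is a combination of special monomials. In \eqref{eq:Z}, take all the matrices $W_j$ and all but one of the matrices $G_j$ to be identities. Varying the remaining one shows that $F_j(GzC_j)=F_j(zC_j)$ whenever $\det G=1$. Here $zC_j$ is an arbitrary $n\times2m$ matrix. Thus $F_j$ is linear in each row and does not change when one row is added to another. It is therefore an alternating multilinear function of the rows, that is, a linear combination of the $n\times n$ minors of $Y_j$. As its monomials are special, only minors on transversals occur. So $F=\sum_ch_c\Delta_c$ for some real numbers $h_c$.

It remains to see which of these combinations vanish on $Z$. For a configuration $c=(u,a_1,\dots,a_m)$, put
\[
[c]:=\det(ze_u,ze_{1,a_1},\dots,ze_{m,a_m}).
\]
These are distinct maximal minors of $z$, hence linearly independent functions of $z$. By multilinearity of the determinant, at the point \eqref{eq:Z} one has
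\[
\Delta_c=[c]-[c^+],
\]
where the last term is omitted if $j(c)$ halts. So $\sum_ch_c\Delta_c$ vanishes on $Z$ iff each $h_c$ equals the sum of the values of $h$ at the immediate predecessors of $c$. A configuration on no cycle does not have arbitrarily long chains of predecessors, so iterating this condition gives $h_c=0$ for such a configuration. The condition then says precisely that $h$ is constant on each cycle. The Claim is proved.

\smallskip
\emph{Step 3: a parametrization by short polynomials.}
In \eqref{eq:Z}, take $G_j=L_jU_j$, with $L_j$ lower triangular and $U_j$ upper triangular with unit diagonal. Regard the free entries of all $L_j$, $U_j$ and $z$, and all $w_{j,i}$ with $i\ge1$, as independent variables. Then $\mu_j:=w_{j,1}\cdots w_{j,m}\det L_j$ is a monomial. Put $w_{j,0}:=1/\mu_j$ and $\mu:=\prod_j\mu_j$, and let $f_1,\dots,f_\nu$ be the entries of the matrices
\[
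\mu\,L_jU_j\,z\,C_j\,W_j .
\]
Each $f_i$ is a polynomial with at most $2n^2$ terms, with coefficients $\pm1$ and exponents at most $2$.

Where $\mu\ne0$, the point $(f_1,\dots,f_\nu)/\mu$ lies in $Z$. Such points are dense in $Z$, because every matrix with nonzero leading principal minors has a factorization $L_jU_j$. So a form annihilates $f_1,\dots,f_\nu$ iff it vanishes on $Z$.

By \eqref{eq:cycle} and the Claim, there is no nonzero annihilating form of degree $n$ if $\omega\in\LL$. If $\omega\notin\LL$, then the annihilating forms of degree $n$ are the constant multiples of
\[
F:=\sum_{c\in\Gamma}\Delta_c,
\]
where $\Gamma$ is the cycle through $c_0$. In neither case is there a nonzero annihilating form of lower degree, since its products with monomials would give at least two independent ones of degree $n$.

\smallskip
\emph{Step 4: the model.}
Let $b\in\{0,1\}^\nu$ be the point at which the submatrix defining $\Delta_{c_0}$ is the identity and all other coordinates are $0$. Then $\Delta_{c_0}(b)=1$ and $\Delta_c(b)=0$ for $c\ne c_0$. Let $|f_i|$ be obtained from $f_i$ by replacing its coefficients with their absolute values. Take a new variable $\eta$, and put
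\[
M:=(3\nu)^{2n},\qquad\tau:=\eta+|f_1|+\dots+|f_\nu|.
\]
The model has $k:=\nu+1$ outcomes, with weights
\[
q_i:=f_i+(1+Mb_i)\tau\quad(1\le i\le\nu),\qquad q_k:=\tau+q_1+\dots+q_\nu.
\]
Its parameters $\theta_1,\dots,\theta_d$ are $\eta$ and the variables of Step~3. The weights are nonzero, their coefficients are nonnegative integers, and their exponents are at most $2$. They are computable from $\omega$ in polynomial time.

Let $\sigma(y):=y_1+\dots+y_\nu-y_k$. The linear substitution defining $q=(q_1,\dots,q_k)$ is invertible, with
\[
\tau=-\sigma(q),\qquad f_i=q_i+(1+Mb_i)\sigma(q).
\]
Since $\eta$ occurs in no $f_i$, an identity $\sum_e\tau^e\Phi_e(f_1,\dots,f_\nu)=0$ holds iff each polynomial $\Phi_e$ annihilates $f_1,\dots,f_\nu$. By Step~3, no nonzero form of degree less than $n$ annihilates the weights, and neither does one of degree $n$ if $\omega\in\LL$. This proves the assertion about sample sizes less than $n$, as well as (A).

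Now let $\omega\notin\LL$. The forms of degree $n$ annihilating the weights are then the constant multiples of
\[
\tilde F(y):=F\Big(\big(y_i+\sigma(y)+Mb_i\sigma(y)\big)_{i=1}^\nu\Big).
\]
Expand this in powers of $M$. Since $F(b)=1$,
\[
\tilde F=M^n\sigma^n+\sum_{e=0}^{n-1}M^e\tilde F_e,
\]
where the forms $\tilde F_e$ do not depend on $M$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients, which is a submultiplicative norm. The coefficients of $F$ are $0$ and $\pm1$, so $\|F\|\le\nu^n$. With $M$ treated as an indeterminate, each argument of $F$ above has norm at most $2\nu+3$. Hence
\[
\sum_{e=0}^{n-1}\|\tilde F_e\|\le\nu^n(2\nu+3)^n<M.
\]
So all coefficients of $\sum_{e<n}M^e\tilde F_e$ are less than $M^n$ in absolute value. On the other hand, every monomial of degree $n$ in $y_1,\dots,y_k$ has a nonzero integer coefficient in $\sigma^n$. Therefore every such monomial occurs in $\tilde F$.

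Choose one sample for each value of the count vector. Up to a constant factor, the likelihood functions of the chosen samples satisfy exactly one linear relation, and it involves all of them. So these samples form a circuit. Every other sample forms a two-element circuit with the chosen sample having the same counts. Thus $X$ is a single atom, which proves (B).

To obtain $d=1$, substitute $\theta_l=\theta^{(2n+1)^{l-1}}$ for $l=1,\dots,d$ (Kronecker's substitution). The new exponents have polynomially many binary digits. In a product of at most $n$ weights all the old exponents are at most $2n$, so distinct monomials remain distinct. Hence the linear relations among the likelihood functions at sample sizes up to $n$ are unchanged, and so are all the conclusions.
\end{proof}

\end{document}
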